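\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=24mm,top=21mm,bottom=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\!\top}}
\newcommand{\Iset}{\mathcal{I}}
\newcommand{\DM}{\Delta M}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\begin{document}
\begin{center}
{\Large\bfseries The effective-weight identity for RoPE attention\\[2pt]
follows from expanding one product.\par}
\vspace{9pt}
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{2pt}
\begin{abstract}
\noindent We give a one-line proof of the identity $y_i=\mu_i+u_i\T\DM_i$ of Huang,
Chlon and Chlon for RoPE--softmax attention. It covers their explicit matrix $\DM_i$
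and all weights, biases, inputs, positions and masks. Multiplying out one product
gives four sums, each known by definition, and two of them cancel. The same expansion
yields the score-shift family and the exact error caused by centring the values
anywhere other than at their uniform mean. The gain is modest: the original proof has
only four equalities, and ours arranges the same ingredients more briefly. We have not
found a simpler proof based on a different idea.
\end{abstract}

\section{Contribution and relation to existing proofs}
We verify the effective-weight representation of Huang, Chlon and Chlon
\cite[Theorem~1]{huang2026} by evaluating its readout directly. The theorem, the
matrix, the gradient-step corollary, the score-shift family and the notation are
theirs. Their proof, which reappears in \cite[Theorem~B.1]{huang2026b}, is the shortest
earlier one we know. It notes that the centred values have zero sum, rewrites the output
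in centred form, inserts that zero sum, factors the exponential increment, and extracts
the query.

Starting from the matrix removes the need to prepare a centred formula or to choose a
term to insert. What remains is one substitution and one use of the distributive law.
This shortens the argument without removing an ingredient, since the zero sum of
\cite{huang2026} survives as our two cancelling terms. If proofs are identified up to
algebraic rearrangement, the two proofs are the same, and by that standard we fall
short of a new one. Section~\ref{sec:forced} shows that each of the two shared
ingredients is forced once the other is fixed.

The four-term expansion is the textbook calculation of a covariance. A weighted and an
unweighted mean differ by the covariance of weight and value divided by the mean
weight; see Price \cite{price1970} and Vaupel and Zhang \cite{vaupel2012}. Dherin et
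al.\ \cite{dherin2025} absorb context into a query-dependent rank-one update. Their
device gives the matrix $u_i(y_i-\mu_i)/\norm{u_i}_2^2$, which plainly has the required
readout. That proves existence only, whereas the theorem concerns a prescribed
tokenwise matrix. None of the proofs below relies on a cited result.

\section{Exact effective weights by direct expansion}
\subsection{The head, its scores, and its three sums}
Inputs $x_j\in\R^m$ are columns at positions $p_j$. Queries and keys are rows of even
width $d$, and values are rows of width $r$:
\begin{equation}
q_i=x_i\T W_q+b_q,\qquad k_j=x_j\T W_k+b_k,\qquad v_j=x_j\T W_v+b_v.
\label{eq:projections}
\end{equation}
The RoPE matrix $R(p)$ rotates the $\ell$th coordinate plane through the angle
$p\omega_\ell$ \cite{su2021}. With $\tau=\sqrt d$, the scores, the augmented input and
the features are
\begin{equation}
s_{ij}=\frac{q_iR(p_i)\T R(p_j)k_j\T}{\tau},\qquad
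u_i=\begin{pmatrix}x_i\\1\end{pmatrix},\qquad
a_{ij}=\frac1\tau\begin{pmatrix}W_q\\b_q\end{pmatrix}R(p_i)\T R(p_j)k_j\T,
\label{eq:features}
\end{equation}
so that $u_i\T a_{ij}=s_{ij}$. Query $i$ attends to a finite nonempty set $\Iset_i$ of
$N_i$ keys, and every sum runs over $j\in\Iset_i$. The normaliser $Z_i>0$, the softmax
output $y_i$ and the uniform mean $\mu_i$ are defined by
\begin{equation}
\sum_j e^{s_{ij}}=Z_i,\qquad
\sum_j e^{s_{ij}}v_j=Z_iy_i,\qquad
\sum_j v_j=N_i\mu_i.
\label{eq:sums}
\end{equation}

\subsection{The four-term expansion}
Let $\rho(s)=(e^s-1)/s$ for $s\ne0$ and $\rho(0)=1$. This positive function is known as
$\varphi_1$ in numerical analysis \cite{hochbruck2010}. It satisfies $s\rho(s)=e^s-1$
for every real $s$, including $s=0$.

\begin{theorem}[Effective-weight identity of \cite{huang2026}]
\label{thm:main}
Every head \eqref{eq:projections}--\eqref{eq:sums} satisfies, at every query,
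\begin{equation}
\boxed{\quad y_i=\mu_i+u_i\T\DM_i,\quad\text{where}\quad
\DM_i=\sum_j c_{ij}a_{ij}(v_j-\mu_i),\quad c_{ij}=\frac{\rho(s_{ij})}{Z_i}.\quad}
\label{eq:identity}
\end{equation}
\end{theorem}
\begin{proof}
Substitute $\rho(s_{ij})\,u_i\T a_{ij}=e^{s_{ij}}-1$ and multiply out using
\eqref{eq:sums}:
\[
Z_i\,u_i\T\DM_i=\sum_j(e^{s_{ij}}-1)(v_j-\mu_i)=Z_iy_i-Z_i\mu_i-N_i\mu_i+N_i\mu_i.
\]
Now divide by $Z_i$.
\end{proof}

\begin{corollary}[Gradient-step form of \cite{huang2026}]
The matrix $\DM_i$ is the result of one gradient step of size one from $B=0$ on
\begin{equation}
\mathcal E_i(B)=\frac12\sum_j c_{ij}\norm{a_{ij}\T B-(v_j-\mu_i)}_2^2,
\qquad B\in\R^{(m+1)\times r}.
\end{equation}
\end{corollary}
\begin{proof}
Expanding the squares gives
$\mathcal E_i(B)=\mathcal E_i(0)-\operatorname{tr}(B\T\DM_i)
+\frac12\sum_jc_{ij}\norm{a_{ij}\T B}_2^2$.
The linear term shows that $-\nabla_B\mathcal E_i(0)=\DM_i$.
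\end{proof}
This completes the proof of the representation and its gradient-step form.

\section{Score shifts, the centre, and the coefficient function}
\label{sec:forced}
\subsection{The exact error of any other centre}
The expansion does not require centred values, so it also applies with the centre left
free. For a column $g\in\R^{m+1}$ and a row $b$ of width $r$, put $\sigma_i=u_i\T g$ and
\begin{equation}
\DM_i^{g,b}=\frac{e^{\sigma_i}}{Z_i}\sum_j\rho(s_{ij}-\sigma_i)(a_{ij}-g)(v_j-b).
\end{equation}

\begin{proposition}[The uniform mean is the only exact centre]
\label{prop:centre}
For all $g$ and $b$,
\begin{equation}
\boxed{\quad y_i-\bigl(b+u_i\T\DM_i^{g,b}\bigr)
=\frac{N_ie^{\sigma_i}}{Z_i}(\mu_i-b).\quad}
\end{equation}
In particular, the readout $b+u_i\T\DM_i^{g,b}$ equals $y_i$ if and only if $b=\mu_i$.
\end{proposition}
\begin{proof}
Since $u_i\T(a_{ij}-g)=s_{ij}-\sigma_i$,
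\[
Z_i\,u_i\T\DM_i^{g,b}=\sum_j(e^{s_{ij}}-e^{\sigma_i})(v_j-b)
=Z_iy_i-Z_ib-e^{\sigma_i}N_i\mu_i+e^{\sigma_i}N_ib.
\]
Divide by $Z_i$ and rearrange. The last assertion holds because
$N_ie^{\sigma_i}/Z_i>0$.
\end{proof}
The case $b=\mu_i$ is the score-shift family of \cite[Section~4.1]{huang2026}.

\subsection{Two keys determine the coefficient function}
Apart from the definitions of the head, the proof of Theorem~\ref{thm:main} uses only
$s\rho(s)=e^s-1$. That relation is itself an instance of the theorem.

\begin{proposition}[The scalar relation is necessary and sufficient]
\label{prop:scalar}
Let $f:\R\to\R$. Equation~\eqref{eq:identity}, with $f$ in place of $\rho$, holds for
all heads and inputs if and only if $sf(s)=e^s-1$ for every real $s$.
\end{proposition}
\begin{proof}
If $sf(s)=e^s-1$ for all $s$, the proof of Theorem~\ref{thm:main} applies unchanged.
Conversely, fix $s$. Take $m=r=1$, $d=2$, inputs $x_1=1$ and $x_2=0$, the causal set
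$\Iset_2=\{1,2\}$, and
\[
W_q=0,\quad b_q=(\tau s,0)R(p_2),\quad W_k=(1,0)R(p_1),\quad b_k=0,\quad
W_v=2,\quad b_v=-1.
\]
Query $2$ has scores $(s,0)$ and values $(1,-1)$, so $\mu_2=0$ and $y_2=(e^s-1)/Z_2$.
The readout built from $f$ is $sf(s)/Z_2$. Equating the two gives $sf(s)=e^s-1$.
\end{proof}
Thus neither the centre nor the coefficient function can be changed on its own, except
for the value $f(0)$, which does not affect the readout.
Propositions~\ref{prop:centre} and~\ref{prop:scalar} constrain the formula; they are not
lower bounds on the length of its proof.

\end{document}
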